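# Internal-Regret-Minimizing Algorithms That Run in Constant and Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwald, Li, and Schudy showed that one step of power iteration per round, costing $O(n^2)$ time for $n$ actions, gives average internal regret $O(\sqrt n\,t^{-1/10})$ against an adaptive adversary. Exponential weights gives $O(\sqrt{(\log n)/t})$, but needs a new fixed point every round. Our main result is that the latter rate is attainable in *constant* worst-case time per round, up to a lower-order term. The algorithm reads two rewards per round and samples from an accurate approximation of the fixed point without writing it down.

The lower-order term matters for the first $\mathrm{poly}(n)$ rounds, so we give a second algorithm that has none. For any $p\ge1$, its expected average regret is $O(\sqrt{p(\log n)/t})$ at all times, and its expected amortized run time is $O(1+\sqrt n\log n/p)$. In particular, the exponential-weights rate can be had at every horizon for $O(\sqrt n\log n)$ time per round.

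## 1 Introduction

In an *online decision problem* (ODP), a learner repeatedly picks one of $n$ actions while an adversary sets the rewards. The learner's *internal regret* is the most it could have gained by replacing every play of one action with another action. Foster and Vohra [FV97] showed that when all players of a game are no-internal-regret (NIR) learners, their empirical play approaches the set of correlated equilibria. Such learners are judged by how fast their average regret falls and by how long they take to choose an action.

The best published rate that we know of is $O(\sqrt{(\log n)/t})$. It is achieved by exponential weights over pairs of actions ([CBL03, SL05]; see also [LSZ25]), which needs a fixed point of an $n\times n$ stochastic matrix each round. This costs $O(n^3)$ by elimination, or $\tilde O(n^2)$ with a directed Laplacian solver [CKK+18]. The procedure of Hart and Mas-Colell [HMC00] takes $O(n)$ time, but it is not NIR against an adaptive adversary.

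Our starting point is the work of Greenwald, Li, and Schudy [GLS08]. Their main theorem says that their power iteration algorithm (PI) has regret $O(\sqrt n\,t^{-1/10})$ against an adaptive adversary, in $O(n^2)$ time per round. Their multithreaded algorithm (MT) computes a fixed point every $p$ rounds and has regret $O(\sqrt{np/t})$. In certain repeated games MT runs in $O(\log n)$ time, with regret $O(n^2/\sqrt t)$. They leave subquadratic time in general ODPs to future work, suggest sampling the rewards, and identify the $\Theta(\log n)$ cost of drawing an action as a further obstacle.

Later work has lowered the cost in several ways. Mohri and Yang [MY17] and Zhang *et al.* [ZAFS24] replace the fixed point with repeated applications of the matrix. Ito [Ito20] randomizes the reduction of Blum and Mansour [BM07] so that fewer weights are updated. Anagnostides *et al.* [AFF+26] solve a zero-sum game each round instead. Dagan *et al.* [DDFG24] and Peng and Rubinstein [PR24] control the stronger swap regret in nearly linear time, but their bound on the number of rounds is exponential in the inverse accuracy. We know of no earlier algorithm that attains the exponential-weights rate in $o(n)$ time per round.

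Our first contribution is *corrected multithreading* (CMT). It takes $O(1)$ worst-case time per round in every ODP, and its expected average regret is
$$O\Big(\sqrt{(\log n)/t}+(n^4\log n/t)^{2/3}\Big).$$
Like MT, it computes fixed points in the background. It also computes their derivatives with respect to each weight. The first-order correction of a stale fixed point is then a mixture of precomputed distributions, with one component per recent update, and this mixture can be sampled in constant time.

Our second contribution is *sampled pushing* (SP), which removes the second term. SP updates one coordinate of an approximate fixed point at a time, and reports the change to only a random subset of the other coordinates. Its analysis makes no assumption about mixing times.

Several ingredients are borrowed. Importance-weighted and occasional feedback come from bandit and label-efficient prediction [ACBFS02, CBLS05], and the fixed-point equation is used to control importance weights in [BM07]. The perturbation formula behind CMT is Schweitzer's [Sch68]. Entrywise stability of fixed points goes back to O'Cinneide [OC93], and Chen and Peng [CP20] used the Markov chain tree theorem for this purpose in regret minimization. SP's pushes resemble those for PageRank [ACL06], and its $\sqrt n$ saving parallels the one in randomized distributed counting [HYZ12].

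Section 2 fixes the model. Sections 3 and 4 present the algorithms and their guarantees. Section 5 contains the lemmas common to both, and Sections 6 and 7 complete the two analyses. Section 8 discusses limitations.

## 2 Formalism

There are $n\ge2$ actions. Before round $t$, the adversary fixes a reward vector $\pi_t\in[0,1]^n$. This vector may depend on everything that happened in earlier rounds, including the learner's coin flips. The learner then plays $a_t$. Its *mixed action* $q_t$, a row vector, is the conditional distribution of $a_t$ given the past.

For $i\ne j$, the instantaneous mixed and pure regrets are
$$(r_t)_{ij}=q_{t,i}(\pi_{t,j}-\pi_{t,i}),\qquad(\hat r_t)_{ij}=\mathbb 1(a_t=i)(\pi_{t,j}-\pi_{t,i}).$$
Let $R_t$ and $\hat R_t$ be their sums through round $t$. We bound both at once, by bounding
$$\mathrm{Reg}_t=\max_{t'\le t}\ \max\big\{\|R_{t'}^+\|_\infty,\ \|\hat R_{t'}^+\|_\infty\big\}.$$

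**Definition 1** *An algorithm exhibits* no internal regret *if for each $\epsilon>0$ there is a $t_0$ such that, against every adversary, $\Pr[\exists t>t_0:\|\hat R_t^+\|_\infty\ge\epsilon t]<\epsilon$.*

We charge unit time for an arithmetic operation or comparison on reals, a memory access, a uniform random draw, or reading one entry of $\pi_t$. The learner must output $a_t$, but need not list $q_t$. We use two standard data structures. An *alias table* for a distribution on $k$ points is built in $O(k)$ time and sampled in $O(1)$ time [Vos91]. An array can be initialized to a default value in $O(1)$ time [AHU74, Exercise 2.12].

We describe each algorithm for a known horizon $T$. Unless stated otherwise, it is restarted on *epochs* of lengths $T=1,2,4,\dots$, and its parameters are computed at unit cost once per epoch.

## 3 Constant-time algorithm

Both algorithms keep a positive weight $w_{ij}$ for each pair $i\ne j$, initially $1$. We set $w_{ii}=0$.

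**Definition 2** *Let $d_i=\sum_jw_{ij}$ and $L=w-\mathrm{diag}(d)$. The* inflow *to $j$ under a row vector $v$ is $f_j(v)=\sum_iv_iw_{ij}$. The* fixed point *of $w$ is the unique distribution $q$ with $qL=0$, that is, with $f_j(q)=q_jd_j$ for all $j$.*

Each round, the learner chooses a random set of actions to *probe*, independently of $a_t$ given the past. Let $\rho_j$ be the conditional probability that $j$ is probed. Writing $a=a_t$, the learner sets
$$w_{aj}\leftarrow\frac{w_{aj}}{1-\eta(\pi_{t,j}-\pi_{t,a})/\rho_j}\qquad\text{for each probed }j\ne a.\tag{1}$$
Here $\eta>0$ is a learning rate. No other weight changes.

CMT works relative to slightly stale *reference weights* $w^0$, with matrix $L^0$ and fixed point $\mu$. With $\mathbf 1$ the all-ones column vector, define
$$F=(\mathbf 1\mu-L^0)^{-1},\qquad g_{ij}(k)=\frac{\mu_iw^0_{ij}(F_{jk}-F_{ik})}{\mu_k},\qquad\nu^\pm_{ij}(k)=\mu_k\big(1\pm g_{ij}(k)\big).$$
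Lemma 7 shows that the inverse exists and that each $\nu^\pm_{ij}$ is a distribution.

Each weight update since the reference was taken is stored as a *record* $(i_s,j_s,\delta_s)$, meaning that $\delta_s$ was added to $w_{i_sj_s}$. Write $\epsilon_s=\delta_s/w^0_{i_sj_s}$ and $g_s=g_{i_sj_s}$.

**Algorithm 1: CMT.** Divide the epoch into blocks of $m=n^3$ rounds, and let
$$\eta=\min\Big\{\sqrt{\tfrac{\ln n}{T}},\ \Big(\tfrac{\ln n}{n^8T}\Big)^{1/3},\ \tfrac1{64n^4}\Big\}.$$
In block 1, the reference is the initial weight matrix. In block $b+1$, it is the weight matrix from the start of block $b$. Thus there are never more than $2m$ records.

*First thread, in each round:*

1. Draw $s$ uniformly from $\{1,\dots,2m\}$.
2. If record $s$ exists, then with probability $2m|\epsilon_s|$ draw $a_t$ from $\nu_{i_sj_s}^{\mathrm{sign}(\epsilon_s)}$. In all other cases draw $a_t$ from $\mu$. Play $a_t$.
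3. Probe one action, drawn from $\rho_j=\mu_j/2+1/(2n)$.
4. Apply (1) and record the change, if any.

*Second thread, during block $b$:* compute $w^0$, $\mu$, and $F$ for block $b+1$, and build alias tables for $\mu$ and every $\nu_{ij}^\pm$.

**Theorem 3** *CMT exhibits no internal regret against an adaptive adversary. In each round it reads at most two rewards and takes $O(1)$ worst-case time, counting both threads. For all $t$,*
$$\mathbb E\Big[\frac{\mathrm{Reg}_t}t\Big]=O\left(\sqrt{\frac{\log n}t}+\Big(\frac{n^4\log n}t\Big)^{2/3}\right).$$
*A variant that takes $O(1)$ expected time in each round, given any history, satisfies this bound with the second term replaced by $n^4(\log n)/t$.*

All hidden constants in this paper are absolute. PI's bound is trivial for $t\le n^5$. For $t\ge n^5$, the bound above is $O(t^{-1/10})$ with no factor of $\sqrt n$, and it decays as $t^{-1/2}$ in the limit.

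## 4 Sublinear-time algorithm for all horizons

SP stores a positive vector $v$ and plays $v/V$, where $V=\sum_jv_j$. It raises $v_i$ when the inflow to $i$ appears to exceed $v_id_i$ by a margin. Exact inflows are too expensive to maintain, so it keeps estimates $\hat f_j$. It also keeps a step size $u$, and numbers $\bar d_j$ within a factor of two of $d_j$.

Given $p\ge1$, set
$$\eta=\sqrt{\frac{\ln n}{pT}},\qquad\kappa=p\eta,\qquad\Lambda=\ln(16T^4),\qquad\beta=\frac1{12\sqrt n\,\Lambda}.$$
Let $H=\{j:v_j\ge V/\sqrt n\}$ and $\hat X=\sum_j\hat f_j/d_j$. SP uses two subroutines:

- To *recount* $j$ is to set $\hat f_j\leftarrow f_j(v)$.
- To *rescale* is to set $u\leftarrow\max\{u,\ \kappa V,\ \kappa\hat X/2\}$.

**Algorithm 2: SP.** If $T\ge n^{17}$, run CMT for this epoch. Otherwise, if $n\kappa>1/4$, cycle through the actions. Otherwise, initialize $v_j=1$, $\hat f_j=\bar d_j=n-1$, and $u=\kappa n$, and in each round:

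1. Play $a=a_t$ drawn from $q_t=v/V$.
2. With probability $1/(p\sqrt n)$ probe all actions, with probability $1/p-1/(p\sqrt n)$ probe $H$, and otherwise probe nothing. Apply (1).
3. For each probed $j$, add $v_a$ times the change in $w_{aj}$ to $\hat f_j$. If $d_a\notin[\bar d_a/2,2\bar d_a]$, set $\bar d_a\leftarrow d_a$ and recount $a$. Rescale.
4. While some $i$ has $\hat f_i>(v_i+2u)d_i$, *push* $i$:
   - Add $u$ to $v_i$, and draw $U$ uniformly from $[0,1]$.
   - *Touch* each $j\ne i$ with $w_{ij}/\bar d_j\ge\beta U$, by adding $u\max\{w_{ij},\beta\bar d_j\}$ to $\hat f_j$.
   - Recount every action touched $n$ times since its last recount. Rescale.

Initialization counts as a recount. As a safeguard, at most $8\sqrt n\,T$ pushes are made per epoch.

**Theorem 4** *For every $p\ge1$, SP exhibits no internal regret against an adaptive adversary. For all $t$,*
$$\mathbb E\Big[\frac{\mathrm{Reg}_t}t\Big]=O\left(\sqrt{\frac{p\log n}t}\right),$$
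*and the expected total run time of the first $t$ rounds is $O\big(t\,(1+\sqrt n\log n/p)\big)$.*

At $p=1$, SP matches the exponential-weights rate in $O(\sqrt n\log n)$ time per round. At $p=\sqrt n\log n$, it takes constant amortized time and has regret $O(n^{1/4}(\log n)/\sqrt t)$. This is smaller than the $O(\sqrt{n/t})$ that MT guarantees when it computes a fixed point every round.

## 5 General Analysis

Call a round *$(\gamma,c)$-good* if, for the weights at its start and for every $j$,
$$f_j(q_t)\le(q_{t,j}+\gamma)d_j,\qquad f_j(q_t)\le c\rho_jd_j,\qquad\rho_j\ge2\eta.\tag{2}$$
The first condition says that $q_t$ is nearly a fixed point. The second says that rarely probed actions receive little inflow, which is why probing costs no factor of $n$ in the regret.

**Lemma 5** *Let $\gamma,c\ge0$. For any algorithm that uses update (1) and any $z\ge0$, the probability that all $T$ rounds are $(\gamma,c)$-good and*
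$$\mathrm{Reg}_T>\frac{4\ln n+2z}\eta+(\gamma+2c\eta)T$$
*is at most $3e^{-z}$. Consequently,*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{4\ln n+6}\eta+(\gamma+2c\eta)T+T\Pr[\text{some round is not good}].$$

**Proof:** Whether a round is good is determined by the past, so we may stop all processes just before the first round that is not. Consider a good round, condition on the past, and let $w'$ be the updated weights. By (1),
$$\mathbb E\Big[\frac1{w'_{ij}}\ \Big|\ a_t\Big]=\frac{1-\eta(\hat r_t)_{ij}}{w_{ij}},\qquad\mathbb E\Big[\frac1{w'_{ij}}\Big]=\frac{1-\eta(r_t)_{ij}}{w_{ij}}.$$
Let $M_t=\sum_{i\ne j}e^{\eta(R_t)_{ij}}/w_{ij}$, using the weights after round $t$, and define $\hat M_t$ likewise from $\hat R_t$. Since $(1-y)e^y\le1$, both are supermartingales.

Next let $D=\sum_{i,j}w_{ij}$. For $|y|\le1/2$ we have $1/(1-y)\le1+y+2y^2$. Hence
$$\begin{aligned}\mathbb E[D']-D&\le\eta\sum_{i,j}q_{t,i}w_{ij}(\pi_{t,j}-\pi_{t,i})+2\eta^2\sum_{i,j}\frac{q_{t,i}w_{ij}}{\rho_j}\\&=\eta\sum_j\pi_{t,j}\big(f_j(q_t)-q_{t,j}d_j\big)+2\eta^2\sum_j\frac{f_j(q_t)}{\rho_j}\ \le\ \theta D,\end{aligned}$$
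where $\theta=\eta\gamma+2c\eta^2$. So $e^{-\theta t}D_t$ is a third supermartingale.

All three are nonnegative and start below $n^2$. By Ville's maximal inequality, with probability at least $1-3e^{-z}$ they all stay below $n^2e^z$. In that case
$$e^{\eta(R_t)_{ij}}\le M_tD_t\le n^4e^{2z+\theta T}$$
for all $i\ne j$ and $t\le T$, and the same holds for $\hat R_t$. Taking logarithms gives the first claim. Integrating over $z$ and using $\mathrm{Reg}_T\le T$ gives the second. ■

We also need the Markov chain tree theorem. Let $\tau_k(w)$ be the sum, over spanning trees with all edges directed toward the root $k$, of the product of the edge weights.

**Lemma 6** *The vector $\tau(w)$ is proportional to the fixed point of $w$. If the entries of one row of $w$ are multiplied by factors in $[x,y]$, where $0<x\le1\le y$, then each $\tau_k$ is multiplied by a factor in $[x,y]$.*

**Proof:** The first statement is the tree theorem [AT89], applied to the stochastic matrix $I+L/D$. The second holds because each tree has at most one edge leaving any vertex. ■

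It suffices to prove both theorems for a single epoch. Regret is subadditive over epochs, and the epochs begun by round $t$ have lengths $1,2,4,\dots\le t$. So bounds proportional to $T^{1/3}$, $T^{1/2}$, or $T$ sum to bounds of the same order in $t$. Definition 1 then follows from Markov's inequality:
$$\Pr\big[\exists t>2^k:\|\hat R_t^+\|_\infty\ge\epsilon t\big]\le\sum_{l\ge k}\frac{\mathbb E\,\mathrm{Reg}_{2^{l+1}}}{\epsilon2^l},$$
and the right side tends to zero as $k\to\infty$, uniformly over adversaries.

## 6 Analysis of CMT

We first express the current fixed point in terms of the reference and the records.

**Lemma 7** *The matrix $F$ exists, $|g_{ij}(k)|\le1$, and each $\nu_{ij}^\pm$ is a distribution. If $q^*$ is the fixed point of the current weights and $h_k=q_k^*/\mu_k$, then*
$$h_k=1+\sum_s\epsilon_sg_s(k)\,h_{i_s}\qquad\text{for all }k.\tag{3}$$

**Proof:** Suppose $x(\mathbf 1\mu-L^0)=0$. Multiplying on the right by $\mathbf 1$ gives $x\mathbf 1=0$, and hence $xL^0=0$. So $x$ is a multiple of $\mu$ whose entries sum to zero, and $x=0$. Thus $F$ exists. From its definition, $\mu F=\mu$ and $F\mathbf 1=\mathbf 1$.

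Let $e_i$ be the $i$th unit row vector. The equation $q^*L=0$ can be written
$$q^*(\mathbf 1\mu-L^0)=\mu+\sum_s\delta_sq^*_{i_s}(e_{j_s}-e_{i_s}).$$
Multiplying by $F$ and dividing coordinate $k$ by $\mu_k$ gives (3).

To bound $g_{ij}$, apply (3) to a single record that multiplies $w^0_{ij}$ by $1+\epsilon$, with $\epsilon>0$. By Lemma 6, every $h_k$ lies in $[1/(1+\epsilon),1+\epsilon]$. Hence $\epsilon|g_{ij}(k)|h_i=|h_k-1|\le\epsilon$, and letting $\epsilon\to0$ gives $|g_{ij}(k)|\le1$. Finally, $F\mathbf 1=\mathbf 1$ implies $\sum_k\mu_kg_{ij}(k)=0$, so $\nu_{ij}^\pm$ is a distribution. ■

**Lemma 8** *Let $\alpha=16n^4\eta$, so that $\alpha\le1/4$. In every round, $2m|\epsilon_s|\le\alpha$ for all records, and $2/3\le h_k\le4/3$ for all $k$. Every round of CMT is $(4\alpha^2,3)$-good.*

**Proof:** We have $\rho_j\ge1/(2n)\ge2\eta$, so an update changes a weight by a fraction of at most $4n\eta$. Over $2m$ updates, a weight grows by a factor of at most $e^{8mn\eta}\le2$. Therefore $|\epsilon_s|\le8n\eta=\alpha/(2m)$. In particular, Step 2 is well defined and $\sum_s|\epsilon_s|\le\alpha$.

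By (3), $\|h\|_\infty\le1+\alpha\|h\|_\infty$, so $\|h\|_\infty\le4/3$. Using (3) again, $|h_k-1|\le4\alpha/3\le1/3$.

Steps 1 and 2 produce the mixed action
$$q_{t,k}=\mu_k\Big(1+\sum_s\epsilon_sg_s(k)\Big).$$
Comparing with (3),
$$|q_{t,k}-q_k^*|\le\mu_k\sum_s|\epsilon_s|\,|h_{i_s}-1|\le\tfrac43\alpha^2\mu_k\le2\alpha^2q_k^*.$$
It follows that $f_j(q_t)\le(1+2\alpha^2)f_j(q^*)=(1+2\alpha^2)q_j^*d_j$. The factor $(1+2\alpha^2)q_j^*$ is at most $q_{t,j}+4\alpha^2$. It is also at most $\frac98\cdot\frac43\mu_j\le3\rho_j$. These are the two remaining conditions in (2). ■

**Proof of Theorem 3:** *Regret.* Lemmas 5 and 8 give
$$\mathbb E\,\mathrm{Reg}_T=O\big((\log n)/\eta+\eta T+n^8\eta^2T\big).$$
If $\eta$ equals one of the first two terms in its definition, this is $O\big(\sqrt{T\log n}+T^{1/3}(n^4\log n)^{2/3}\big)$. Otherwise $T\le64^3n^4\ln n$, and the same bound follows from $\mathrm{Reg}_T\le T$.

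*Run time.* The first thread makes $O(1)$ table look-ups and changes at most one weight. The second thread obtains the next reference by copying the current one and replaying at most one block of records. It computes $\mu$ and $F$ by elimination, and builds $O(n^2)$ alias tables of size $n$. This is $O(n^3)$ work per block, which we spread evenly over the block's $n^3$ rounds.

The first block needs no tables. There $\mu$ is uniform and $g_{ij}=(e_j-e_i)/n$. To sample $\nu_{ij}^+=\nu_{ji}^-$, draw a uniform action and, if it is $i$, change it to $j$ with probability $1/n$.

*The variant.* We replace Steps 1 and 2 with an exact sampler for $q^*$, based on the von Neumann–Ulam method [FL50]. The procedure $\mathrm{Est}(k)$ draws $s$ uniformly from $\{1,\dots,4m\}$. It returns $1$ if record $s$ does not exist, and otherwise returns
$$1+4m\epsilon_sg_s(k)\,\mathrm{Est}(i_s).$$
The bounds on $\epsilon_s$ and $h$ in Lemma 8 do not depend on how actions are drawn. Each call recurses with probability at most $1/2$, and $4m|\epsilon_s|\le1/2$. So the expected time is $O(1)$, and by induction on the recursion depth the output lies in $[0,2]$. The means $\mathbb E\,\mathrm{Est}(k)$ satisfy (3), which has a unique solution because $\sum_s|\epsilon_s|<1$. Hence they equal $h_k$.

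Now repeatedly draw $k$ from $\mu$ and accept it with probability $\mathrm{Est}(k)/2$. Each trial succeeds with probability $1/2$, and the accepted action has distribution $q^*$. Every round is therefore $(0,3)$-good.

Use epochs of lengths $T_0,2T_0,4T_0,\dots$, where $T_0=\lceil64^2n^8\ln n\rceil$, and take $\eta=\sqrt{(\ln n)/T}\le1/(64n^4)$. Summing Lemma 5 over epochs gives
$$\mathbb E\,\mathrm{Reg}_t=O\big(\sqrt{(t+T_0)\log n}\big)=O\big(\sqrt{t\log n}+n^4\log n\big).\qquad■$$

## 7 Analysis of SP

Consider an epoch in which Steps 1–4 are used. Then $n\kappa\le1/4$, and so $T=p(\ln n)/\kappa^2\ge n^2$.

We view the epoch as a sequence of *moves*. A move is either a weight update (Steps 2 and 3) or a complete push. A state between moves is *accurate* if
$$|\hat f_j-f_j(v)|\le ud_j\qquad\text{for all }j.$$
The *accurate part* of the epoch consists of all moves up to and including the first that ends in an inaccurate state, or of all moves if there is none.

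**Lemma 9** *With probability at least $1-T^{-2}$, all states are accurate.*

**Proof:** See Appendix A. ■

Let $\ell_t$ be the largest absolute change in any $\ln w_{ij}$ in round $t$, and let $\Delta=\sum_{t\le T}\ell_t$. By (1), $\ell_t\le2\kappa\sqrt n$ after a full probe, and $\ell_t\le2\kappa$ after a probe of $H$. Thus
$$\Delta\le2\kappa\sqrt n\,T,\qquad\mathbb E\,\Delta\le4\kappa T/p.\tag{4}$$
We charge the work of the algorithm to $\Delta$. Let $X=\sum_jf_j(v)/d_j$, the exact counterpart of $\hat X$.

**Lemma 10** *Throughout the accurate part, $V\le ne^{2\Delta}$ and $X\le ne^{2\Delta}$. The accurate part contains at most $4\Delta/\kappa$ pushes. If all states are accurate, the safeguard never blocks a push.*

**Proof:** After the weight update of round $t$, define
$$\bar v=e^{\ell_1+\dots+\ell_t}\,\tau(w)/\tau^{\mathrm{init}},$$
where $\tau^{\mathrm{init}}$ is the common initial value of the $\tau_k$. Initially $\bar v=v$. A weight update changes only one row, so by Lemma 6 it multiplies each $\bar v_j$ by a factor in $[1,e^{2\ell_t}]$. Hence $\bar v_j$ never decreases and never exceeds $e^{2\Delta}$.

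We claim that $v\le\bar v$ coordinatewise throughout the accurate part. Whenever this holds, Lemma 6 gives
$$f_j(v)/d_j\le f_j(\bar v)/d_j=\bar v_j\qquad\text{for all }j.$$
A push of $i$ from an accurate state then has
$$v_i+u<\hat f_i/d_i-u\le f_i(v)/d_i\le\bar v_i,$$
so it preserves the claim. The bounds on $V$ and $X$ follow.

Since $u\ge\kappa V$, each push multiplies $V$ by at least $1+\kappa$. So there are at most $2\Delta/\ln(1+\kappa)\le4\Delta/\kappa$ pushes. The same count would apply if a blocked push were carried out from an accurate state. By (4) it is at most $8\sqrt n\,T$, so no such push is blocked. ■

**Lemma 11** *If all states are accurate, then every round is $(3\kappa,2p)$-good.*

**Proof:** When the loop in Step 4 ends, accuracy gives
$$f_j(v)\le(v_j+3u)d_j\qquad\text{for all }j.\tag{5}$$
This also holds initially.

We show by induction that $u\le\kappa V$ at the end of each round; initially there is equality. Let $u^*,V^*,X^*$ be the values at the end of a round. Because $V$ never decreases, the only case to check is that $u^*=\kappa\hat X/2$ for a value of $\hat X$ reached after this round's weight update. Pushes never decrease $X$, so accuracy and (5) give
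$$\hat X\le X^*+nu^*\le V^*+4nu^*.$$
Hence $u^*\le\kappa V^*/2+2n\kappa u^*\le\kappa V^*/2+u^*/2$, as required.

Dividing (5) by $V$ now gives the first condition in (2), with $\gamma=3\kappa$. The probing rule gives $p\rho_j\ge\max\{q_{t,j},1/\sqrt n\}$. Since $3\kappa\le1/\sqrt n$, we have $q_{t,j}+3\kappa\le2p\rho_j$, which yields the second condition. The third holds because $\eta/\rho_j\le\kappa\sqrt n\le1/4$. ■

A single push can touch all the other actions. The next lemma shows that this is rare.

**Lemma 12** *The expected number of touches in the accurate part is at most $144\,T/(\beta p)$.*

**Proof:** Consider a push of $i$ from an accurate state, and let $\sigma=\sum_jw_{ij}/d_j$. Before the push, accuracy and rescaling give
$$X\le\hat X+nu\le2u/\kappa+nu\le3u/\kappa.$$
The push raises $X$ to $X'=X+u\sigma$, so
$$\ln(X'/X)\ge\ln(1+\kappa\sigma/3)\ge\kappa\min\{\sigma,n\}/6.$$
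Action $j$ is touched with probability at most $w_{ij}/(\beta\bar d_j)\le2w_{ij}/(\beta d_j)$. The conditional expected number of touches is therefore at most
$$\min\{n,2\sigma/\beta\}\le\frac2\beta\min\{\sigma,n\}\le\frac{12}{\beta\kappa}\ln(X'/X).$$

The quantity $\ln X$ starts at $\ln n$, and by Lemma 10 it never exceeds $\ln n+2\Delta$. A weight update in row $a$ changes only the numerator of $f_j(v)/d_j$ for $j\ne a$, and only the denominator for $j=a$. So it lowers $\ln X$ by at most $\ell_t$. It follows that the terms $\ln(X'/X)$ sum to at most $3\Delta$ over the accurate part. Taking expectations and applying (4) finishes the proof. ■

**Proof of Theorem 4:** If $T\ge n^{17}$, the single-epoch bound for CMT is $O(\sqrt{T\log n})$, at constant cost per round. If $n\kappa>1/4$, cycling has regret at most $\lceil T/n\rceil\le4\kappa T+1=O(\sqrt{pT\log n})$. In the remaining case, Lemmas 5, 9, and 11 give
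$$\mathbb E\,\mathrm{Reg}_T\le\frac{4\ln n+6}\eta+7\kappa T+\frac1T=O\big(\sqrt{pT\log n}\big).$$

It remains to bound the run time in this last case. We use the following data structures.

- Each row $i$ has a max-heap with keys $w_{ij}/\bar d_j$. A key is changed in $O(\log n)$ time. The $k$ keys above a threshold are listed in $O(1+k)$ time by searching down from the root.
- The actions are split into $O(\sqrt n)$ groups of size $O(\sqrt n)$. There is an alias table for $v$ within each group, and one for the group totals. Drawing $a_t$ takes $O(1)$ time, and a push rebuilds two tables in $O(\sqrt n)$ time.
- The set $H$ is a list of at most $\sqrt n$ actions. Only the pushed action can join it, so a push updates it in $O(\sqrt n)$ time.
- A queue holds the actions whose $\hat f_i$ or $d_i$ has changed, until they are found to fail the test in Step 4. No other action can pass that test, because $u$ and $v$ never decrease.

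The sums $d_i$, $V$, and $\hat X$ are maintained in $O(1)$ time per change. The expected costs in the accurate part are as follows.

| Operation | Expected number | Cost of each |
|---|---|---|
| Initialization | $1$ | $O(n^2)=O(T)$ |
| Playing a round | $T$ | $O(1)$ |
| Probing one action | at most $2T\sqrt n/p$ | $O(\log n)$ |
| Resetting some $\bar d_a$ | at most $\mathbb E\Delta/\ln2=O(T/(np))$ | $O(n\log n)$ |
| Push, excluding touches | at most $16T/p$, by Lemma 10 | $O(\sqrt n)$ |
| Touch | $O(T\sqrt n\log T/p)$, by Lemma 12 | $O(1)$ |

A recount triggered by touches costs $O(n)$, and we charge it to the $n$ touches that triggered it.

Because of the safeguard, the whole epoch always costs $O(n^{3/2}T)=O(T^2)$. By Lemma 9, moves outside the accurate part therefore add $O(1)$ to the expectation. Since $T<n^{17}$, the expected total is $O\big(T(1+\sqrt n\log n/p)\big)$. ■

## 8 Discussion

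To attain the exponential-weights rate against an adaptive adversary, a learner need not compute its mixed action each round or read the whole reward vector. Constant time per round suffices after polynomially many rounds, and $O(\sqrt n\log n)$ amortized time suffices from the start.

The guarantees differ from PI's in some respects. PI bounds mixed regret deterministically. Our algorithms sample the rewards, so their bounds hold in expectation, with the tail estimate of Lemma 5. CMT uses $O(n^3)$ memory, and individual rounds of SP can be slow. We count arithmetic operations and have not analyzed finite precision. For swap regret, our bounds carry over only after multiplication by $n$.

We do not know whether the rate $O(\sqrt{(\log n)/t})$ is attainable in polylogarithmic time at every horizon. SP makes only $O(1)$ pushes per round on average, so a cheaper way to estimate inflows would be the main step toward such a result.

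## References

[ACBFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 32, 2002.

[ACL06] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

[AFF+26] I. Anagnostides, G. Farina, M. Fishelson, H. Luo, and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

[AHU74] A. Aho, J. Hopcroft, and J. Ullman. *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

[AT89] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8, 1989.

[BM07] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

[CBL03] N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51, 2003.

[CBLS05] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Information Theory*, 51, 2005.

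[CKK+18] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

[CP20] X. Chen and B. Peng. Hedging in games: Faster convergence of external and swap regrets. In *NeurIPS*, 2020.

[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0. In *STOC*, 2024.

[FL50] G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

[FV97] D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21, 1997.

[GLS08] A. Greenwald, Z. Li, and W. Schudy. More efficient internal-regret-minimizing algorithms. In *COLT*, 2008.

[HMC00] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

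[HYZ12] Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. In *PODS*, 2012.

[Ito20] S. Ito. A tight lower bound and efficient reduction for swap regret. In *NeurIPS*, 2020.

[LSZ25] Z. Lu, Y. J. Sun, and Z. Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.

[MY17] M. Mohri and S. Yang. Online learning with transductive regret. In *NeurIPS*, 2017.

[OC93] C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

[PR24] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024.

[Sch68] P. Schweitzer. Perturbation theory and finite Markov chains. *J. Applied Probability*, 5, 1968.

[SL05] G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 59, 2005.

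[Vos91] M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Engineering*, 17, 1991.

[ZAFS24] B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670, 2024.

## A Proof of technical Lemma 9

Fix an action $j$ and number the pushes $r=1,2,\dots$. Let $u_r$ be the step size used in push $r$. Let $B_r$ indicate that this push touches $j$, and let $\theta_r$ be the conditional probability that it does. For a push of $i$, we have $\theta_r=\min\{1,w_{ij}/(\beta\bar d_j)\}$.

Before any recount it triggers, push $r$ changes $\hat f_j-f_j(v)$ by exactly
$$\beta\bar d_j\,u_r(B_r-\theta_r).$$
This includes the case $\theta_r=1$, in which the change is zero. Weight changes leave $\hat f_j-f_j(v)$ as it was, and recounts reset it to zero. The value $\bar d_j$ is constant between recounts of $j$.

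Fix a starting index $r_0$. Let $N$ and $\Theta$ be the running sums of $B_r$ and $\theta_r$ from $r_0$ onward. For $x=\pm1/(2\sqrt n)$, the conditional mean of $(1+x)^{B_r}$ is $1+x\theta_r\le e^{x\theta_r}$. So $(1+x)^Ne^{-x\Theta}$ is a nonnegative supermartingale starting at $1$.

By Ville's inequality, with probability at least $1-2e^{-\Lambda}$ we have $N\ln(1+x)-x\Theta\le\Lambda$ at all times and for both signs. Since $\ln(1+x)\ge x-x^2$, this gives $x(N-\Theta)\le\Lambda+1/4$ whenever $N\le n$. Hence
$$|N-\Theta|\le3\sqrt n\,\Lambda\qquad\text{whenever }N\le n.\tag{6}$$
There are at most $8n^{3/2}T\le8T^2$ pairs $(j,r_0)$. So (6) holds for all of them with probability at least $1-16T^2e^{-\Lambda}=1-T^{-2}$.

Assume that it does, and consider any state. Action $j$ has been touched at most $n$ times since its last recount, so (6) bounds every partial sum of $B_r-\theta_r$ since that recount. The $u_r$ are nondecreasing and at most the current $u$. Summation by parts therefore gives
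$$|\hat f_j-f_j(v)|\le\beta\bar d_j\cdot2u\cdot3\sqrt n\,\Lambda\le12\beta\sqrt n\,\Lambda\,ud_j=ud_j.\qquad■$$
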